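# Which eigenvectors does iterative perturbation theory compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative perturbation theory (IPT) seeks the $k$ lowest eigenpairs of a matrix by iterating quadratic maps from the basis vectors of its $k$ smallest diagonal entries. We determine all possible outputs when these iterations converge to attracting fixed points and the size of the matrix is unrestricted. For real symmetric matrices, the list of eigenvalues $(\lambda_{\sigma_1},\dots,\lambda_{\sigma_k})$ can occur if and only if $\sigma_i\equiv i \pmod 2$ for all $i$. For complex Hermitian matrices, every list can occur. Each admissible list, repetitions included, occurs on an open set of matrices of size $O(k+\max\sigma_i)$. We also give a symmetric $4\times4$ example in which the ground-state iteration converges to the third eigenvector, and show that replacing the eigenvalue estimate by the Rayleigh quotient removes all wrong attracting fixed points for Hermitian matrices.

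## 1. Introduction

When a fixed-point eigensolver converges, has it found the eigenvector that was asked for? We study this question for the iterative perturbation theory (IPT) of Kenmoe, Kriemann, Smerlak and Zadorin [1]. Given a partition $M=D+\Delta$ with $D$ diagonal, IPT iterates one quadratic map for each requested eigenvector, starting from the corresponding basis vector. To obtain the lowest eigenvalues, one starts from the lowest diagonal entries. The columns are never orthogonalized against each other. This makes the method parallel, but leaves it to the dynamics to ensure that they find distinct eigenvectors in the right order.

The available guarantee is perturbative. If $\|G\|\|\Delta\|<3-2\sqrt2$, where $G$ is the matrix of inverse diagonal gaps, the iteration converges to a full eigenbasis [1, Theorems 4.1 and 4.2]. The possibility of a repeated eigenvector is raised there and excluded under this condition. An earlier paper remarks that, for small perturbations, the unintended fixed points are usually not attracting [2]. However, IPT is also used far outside the perturbative range [3].

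Related iterations go back at least to Blevins and Stewart [4]. Stability and chaos for Bloch-type iterations were studied by Szakács and Surján [5]. Csirik and Laestadius [6] computed the topological index of solutions of the coupled-cluster equations, which is a sign count of the kind used in Section 3. A similar count gives the odd number limitation of delayed feedback control [7]. Such counts provide necessary conditions for stability. They do not show that a wrong solution can be stable, or that the prescribed starting point leads to it.

We prove that for IPT the sign count is the only restriction. For real symmetric matrices, column $i$ can converge to an attracting eigenvector only if the position of its eigenvalue in the spectrum has the parity of $i$. Conversely, any assignment obeying this rule is realized simultaneously by the first $k$ columns, from the standard starting vectors and with $D=\operatorname{diag}M$, on an open set of sufficiently large matrices. Thus a request for the three lowest eigenvalues can return $(\lambda_3,\lambda_2,\lambda_1)$, $(\lambda_1,\lambda_2,\lambda_1)$ or $(\lambda_{101},\lambda_4,\lambda_7)$. For complex Hermitian matrices, even the parity rule disappears. These statements concern limits of the unaccelerated iteration in exact arithmetic.

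After fixing notation (Section 2), we prove the parity rule and show how to make an unintended eigenvector attracting (Section 3). Section 4 contains the classification and an explicit example. The main difficulty there is to reach the attractor from the prescribed starting point without breaking the symmetry of $M$. Section 5 gives a correction to the algorithm, and Section 6 states what remains open.

## 2. Definitions and notations

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and *self-adjoint* accordingly means real symmetric or Hermitian. The eigenvalues of a self-adjoint matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$. We write $\|\cdot\|$ for the spectral norm, $\circ$ for the componentwise product, and $\operatorname{off}M$ for the off-diagonal part of $M$.

Let $D$ be real and diagonal. The choice $D=\operatorname{diag}M$ is the *standard partition*. Fix an index $i$ such that $D_{pp}\ne D_{ii}$ for $p\neq i$. Let $g_i$ have components $(D_{pp}-D_{ii})^{-1}$ for $p\ne i$, and $0$ for $p=i$. On the chart $U_i=\{z:z_i=1\}$, the IPT map of [1] is
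$$f_i(z)=z-g_i\circ\big(Mz-(Mz)_i\,z\big).$$
Its fixed points are the eigenvectors in $U_i$. The full-spectrum map $F$ applies $f_i$ to the $i$-th column of a square matrix, for every $i$.

Placing the index $i$ first, write
$$z=\begin{pmatrix}1\\x\end{pmatrix},\qquad M=\begin{pmatrix}M_{ii}&b^T\\c&C\end{pmatrix},\qquad \Gamma=\operatorname{diag}(D_{pp}-D_{ii})_{p\ne i}.$$
Then $f_i$ becomes
$$x\mapsto x-\Gamma^{-1}\big(c+Cx-(M_{ii}+b^Tx)\,x\big).\tag{2.1}$$
The eigenvalues of the Jacobian $J$ of (2.1) at a fixed point are its *multipliers*. The point is *attracting* if they all have modulus less than one.

**Definition 2.1.** Column $i$ *selects* $\lambda_l$ if the orbit of the basis vector $e_i$ under $f_i$ converges to an attracting fixed point with eigenvalue $\lambda_l$.

We use three elementary facts.

- **Persistence.** If an orbit converges to an attracting fixed point, this remains true after small changes of the starting point and the coefficients of the map, and the limit moves continuously.
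- **Scaling.** If $W$ is diagonal and invertible with $W_{ii}=1$, then $z\mapsto Wz$ conjugates the map $f_i$ of $(M,D)$ to that of $(WMW^{-1},D)$.
- **Decoupling.** Passing from $(M,D)$ to $(M\oplus\nu,\,D\oplus d')$ does not change orbits whose last coordinate is zero. A fixed point with eigenvalue $\lambda$ acquires the extra multiplier
$$1-\frac{\nu-\lambda}{d'-D_{ii}}.\tag{2.2}$$

## 3. Eigenvectors as attracting fixed points

**Lemma 3.1.** *At a fixed point $x$ of (2.1) with eigenvalue $\lambda$,*
$$I-J=\Gamma^{-1}(C-\lambda-xb^T),\qquad \det(I-J)=\frac{\prod_\mu(\mu-\lambda)}{\det\Gamma},\tag{3.1}$$
*where $\mu$ runs over the remaining eigenvalues of $M$, with multiplicity. In particular, the eigenvalue of an attracting fixed point is simple.*

*Proof.* The first formula follows by differentiation. In the basis $z$, $e_p$ ($p\neq i$), the matrix $M$ is block triangular with diagonal blocks $\lambda$ and $C-xb^T$. This gives the second. ∎

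**Corollary 3.2.** *Let $M$ be real symmetric and let the entries of $D$ be strictly increasing. If $f_i$ has an attracting fixed point with eigenvalue $\lambda_l$, then $l\equiv i\pmod 2$.*

*Proof.* The eigenvalue is simple, so $J$ is real. Since $J$ has no eigenvalue in $[1,\infty)$, we have $\det(I-J)>0$. By (3.1), this determinant has sign $(-1)^{l-1}(-1)^{i-1}$. ∎

The term $xb^T$ in (3.1) acts as a feedback, and it can stabilize other eigenvectors. To show this we use two results from control theory [8]. A pair $(K,v)$ in dimension $r$ is *controllable* if $\det(v,Kv,\dots,K^{r-1}v)\ne0$. By the Hautus test, this holds if and only if no left eigenvector of $K$ annihilates $v$. By the pole placement theorem, it implies that $K-vb^T$ can be given any monic characteristic polynomial of degree $r$ over $\mathbb F$, by a choice of $b\in\mathbb F^r$.

**Lemma 3.3.** *Let $C$ be a self-adjoint $r\times r$ matrix with $\|\operatorname{off}C\|<1/2$. Fix an index $l$ such that $|C_{pp}-C_{ll}|\ge1$ for $p\ne l$, and let $\lambda$ be the simple eigenvalue within $1/2$ of $C_{ll}$. Let $d\in\mathbb R$, and let $\Gamma=\operatorname{diag}(\gamma_p)$ have distinct nonzero real entries such that the ratios $t_p=(C_{pp}-C_{ll})/\gamma_p$ are distinct.*

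*After an arbitrarily small self-adjoint change of $\operatorname{off}C$, the following holds. Put*
$$\omega=\frac{(d-\lambda)\prod_{\mu}(\mu-\lambda)}{\det\Gamma},$$
*where $\mu$ runs over the other eigenvalues of $C$. For each $t\in\mathbb F$ with $t^r=\omega$, there is $b\in\mathbb F^r$ such that*
$$h(\xi)=\xi-\Gamma^{-1}\big(C\xi-(d+b^T\xi)\,\xi\big)\tag{3.2}$$
*has a fixed point $\xi_*\in\mathbb F^r$ with $d+b^T\xi_*=\lambda$ and all multipliers equal to $1-t$.*

*Proof.* Let $\xi_*$ be the projection of $e_l$ on the eigenspace of $\lambda$. Keep the diagonal of $C$ fixed. The controllability determinant of $(\Gamma^{-1}(C-\lambda),\Gamma^{-1}\xi_*)$ is then a real-analytic function on the convex set $\|\operatorname{off}C\|<1/2$. We show that it is not identically zero.

Take all off-diagonal entries equal to a small real $\tau\neq0$. The left eigenvectors are $(\Gamma v_p)^T$, where $v_p=e_p+O(\tau)$ are the right eigenvectors. For $p=l$ we have $v_l^T\xi_*=1+O(\tau)$. For $p\ne l$, the eigenvector equations give
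$$(\xi_*)_p=-\frac{\tau}{t_p\gamma_p}+O(\tau^2),\qquad (v_p)_l=\frac{\tau}{t_p\gamma_l}+O(\tau^2).$$
Hence $v_p^T\xi_*=\tau(\gamma_l^{-1}-\gamma_p^{-1})/t_p+O(\tau^2)\ne0$, and the Hautus test applies. By analyticity, the pair is controllable for a dense set of $C$.

For such a $C$, choose $b$ so that all eigenvalues of $\Gamma^{-1}(C-\lambda-\xi_*b^T)$ equal $t$. The matrix $C-\lambda-\xi_*b^T$ multiplies $\xi_*$ by $-b^T\xi_*$ and acts as $C-\lambda$ modulo $\xi_*$. Comparing determinants gives $-b^T\xi_*=d-\lambda$. Thus $\xi_*$ is fixed by $h$, and (3.1) gives its multipliers. ∎

The map $h$ is the IPT map of a block triangular matrix. Up to scaling, such a matrix is a limit of self-adjoint ones. As a first consequence, the full-rank attractor found in [1] need not be the only attractor, however small the perturbation.

**Theorem 3.4.** *For every $n\ge2$ and $\eta>0$, there is a real symmetric $n\times n$ matrix whose standard partition satisfies $\|G\|\|\Delta\|<\eta$, and for which $F$ has an attracting fixed point of rank two. For real symmetric matrices, no attracting fixed point of $F$ has smaller rank.*

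*Proof.* The lower bound follows from Corollary 3.2.

We construct matrices with diagonal $(3,3^2,\dots,3^n)$ and arbitrarily small off-diagonal part, such that $f_j$ has an attracting fixed point with eigenvalue $\lambda_1$ for odd $j$ and $\lambda_2$ for even $j$. For $n=2$, take the diagonal matrix.

Given such a matrix $C$ of size $r=n-1$, apply Lemma 3.3 with $d=3^n$, $\gamma_p=3^p-3^n$, and $l\in\{1,2\}$ congruent to $n$. Then $\omega>0$. Each factor in its numerator has modulus less than $3^n$, and $|\gamma_p|\ge2\cdot3^{n-1}$. So $t=\omega^{1/r}<3/2$, and $\xi_*$ is attracting. Now
$$M=\begin{pmatrix}C&\delta b\\\delta b^T&3^n\end{pmatrix}\quad\text{scales to}\quad\begin{pmatrix}C&\delta^2 b\\ b^T&3^n\end{pmatrix},$$
so $f_n$ has the required fixed point for small $\delta>0$. At $\delta=0$, the fixed points of the earlier columns acquire a multiplier (2.2) in $(-1/2,1)$. They therefore persist too. ∎

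The iteration started from $I$ does not reach these rank-two attractors when $n>2$ and $\eta$ is small. We now turn to the limits that the standard starting vectors do reach.

## 4. Convergence to prescribed eigenvectors

### 4.1. A necessary and sufficient condition

Let $\sigma=(\sigma_1,\dots,\sigma_k)$ be a list of positive integers, not necessarily distinct. A self-adjoint matrix *realizes* $\sigma$ if its diagonal is strictly increasing and, with the standard partition, column $i$ selects $\lambda_{\sigma_i}$ for $i=1,\dots,k$.

**Theorem 4.1.** *Let $m=\max(4,\sigma_1,\dots,\sigma_k)$ and $n\ge3m+7k$.*

*(a) The Hermitian $n\times n$ matrices that realize $\sigma$ form a nonempty open set.*

*(b) If $\sigma_i\equiv i\pmod2$ for all $i$, the real symmetric $n\times n$ matrices that realize $\sigma$ form a nonempty open set. Otherwise no real symmetric matrix of any size realizes $\sigma$.*

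*(c) Given $\eta>0$, for all sufficiently large $n$ both existence statements remain true with the additional requirement that $|M_{pq}|<\eta\,|M_{pp}-M_{qq}|$ for all $p\ne q$.*

The proof adds one column at a time by means of the following lemma, which is proved in Section 4.2.

**Lemma 4.2.** *Let $C$ be self-adjoint, $D_C$ real diagonal, $d\in\mathbb R$, and $\Gamma=D_C-d$ invertible. Suppose that for some $b\in\mathbb F^r$ the map (3.2) has an attracting fixed point $\xi_*\in\mathbb F^r$ with $\lambda=d+b^T\xi_*$ real. Let $\lambda<\alpha<d<a$, and put*
$$\gamma=a-d,\qquad\rho=\frac{a-\alpha}{\gamma}>1,\qquad L_0=\Gamma^{-1}(D_C-C).$$
*Assume that*
$$\alpha-\lambda<2\gamma,\qquad\|L_0\|<\rho^{1/2},\qquad \det(\Gamma-\gamma\rho)\ne0.\tag{4.1}$$
*For every sufficiently large $A$, there are self-adjoint matrices $M$, arbitrarily close to $d\oplus C\oplus A\oplus\alpha$ and with the same diagonal, with the following property. For $D=d\oplus D_C\oplus A\oplus a$, the orbit of the first basis vector converges to an attracting fixed point, whose eigenvalue is arbitrarily close to $\lambda$.*

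*Proof of Theorem 4.1.* Necessity in (b) is Corollary 3.2, and openness follows from persistence. For existence, we first use a nonstandard partition and then convert it into a standard one.

*Choice of the diagonals.* Put $\alpha=m+1$ and $d_i=3^i\alpha$. Choose numbers
$$a_k,\ a_{k-1},\ \dots,\ a_1,\ a'_1,\ \dots,\ a'_m$$
in this order, all greater than $4d_k$ and algebraically independent over $\mathbb Q$. Write $\rho_i=(a_i-\alpha)/(a_i-d_i)>1$. Take the numbers so large that each number $a$ chosen after $a_i$ satisfies
$$\frac{a}{a-d_i}<\rho_i^{1/3}.\tag{4.2}$$
Fix $\eta_0\in(0,1/2)$ smaller than every $\rho_i^{1/2}-\rho_i^{1/3}$.

For $i=0,\dots,k$ we construct a self-adjoint matrix $M$ and a diagonal matrix $D$, of size $m+3i$, with the following diagonal entries.

| Index | Entry of $M$ | Entry of $D$ |
|---|---|---|
| level $l$, for $1\le l\le m$ | $l$ | $a'_l$ |
| reference $j$, for $1\le j\le i$ | $d_j$ | $d_j$ |
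| delay $j$, for $1\le j\le i$ | $A_j$ | $A_j$ |
| trigger $j$, for $1\le j\le i$ | $\alpha$ | $a_j$ |

The numbers $A_j>4d_k$ are chosen along the way, preserving algebraic independence. We require that $\|\operatorname{off}M\|<\eta_0$, and that the column of reference $j$ selects $\lambda_{\sigma_j}$ for $j\le i$. By Weyl's inequality, $|\lambda_l-l|<1/2$ for $l\le m$, and all other eigenvalues exceed $m+1/2$. For $i=0$, take $M$ diagonal.

*Induction step.* Let $(C,D_C)$ be the pair from stage $i-1$, of size $r\ge4$. Put $d=d_i$, $\Gamma=D_C-d$ and $l=\sigma_i$.

The ratios $t_p$ of Lemma 3.3 are distinct. Indeed, $t_l=0$, the references give distinct negative rational numbers, and the remaining ratios are nonconstant rational functions of different independent transcendentals. Apply that lemma, with a perturbation small enough to preserve the induction hypothesis.

The sign of $\omega$ is $(-1)^{\sigma_i-i}$. To bound its modulus, match the eigenvalues $\mu_p$ of $C$ with its diagonal entries by Weyl's inequality, and assign the factor $d-\lambda$ to the index $l$. For a reference $j$, we have $|\mu_j-\lambda|<d_j\le|\gamma_j|/2$. For any other index $p$, the factor has modulus at most $D_{pp}$, while $\gamma_p>\frac34D_{pp}$. Thus $|\omega|^{1/r}<4/3$.

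If $\omega>0$, take $t=\omega^{1/r}$. If $\omega<0$, which occurs only in case (a), take the root $t$ of argument $\pi/r$. In both cases $|1-t|<1$, because $4/3<2\cos(\pi/r)$. Hence $\xi_*$ is attracting.

We now check (4.1) for $a=a_i$. The first inequality is immediate, and the determinant condition follows from algebraic independence. The diagonal entries of $L_0$ vanish at references and delays. At the other indices they lie in $(0,\rho_i^{1/3})$, by (4.2). Since $\|\Gamma^{-1}\|\le1$, we get $\|L_0\|<\rho_i^{1/3}+\eta_0<\rho_i^{1/2}$.

Lemma 4.2 therefore supplies the three new indices, and the new reference column selects $\lambda_{\sigma_i}$. The new matrix is arbitrarily close to a direct sum. In that sum, the limit of an earlier column $j$ acquires the multipliers (2.2) with
$$(\nu,d')=(d_i,d_i),\quad(A_i,A_i),\quad(\alpha,a_i).$$
In each case $0<\lambda_{\sigma_j}<\nu\le d'$ and $d'\ge3d_j$, so the multiplier lies in $(-1/2,1)$. By persistence, the earlier columns keep their selections.

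*Passage to the standard partition.* Take the pair $(M,D)$ from stage $k$ and replace each non-reference index $p$ by $R$ copies. Let $E$ be the isometry that fixes the reference vectors and sends $e_p$ to the normalized sum of its copies. Let $\Pi_p$ be the orthogonal projection on the vectors supported on these copies with coordinate sum zero. Define
$$\widetilde M=EME^T+\sum_p\nu_p\Pi_p,\qquad \nu_p=\frac{RD_{pp}-M_{pp}}{R-1}.\tag{4.3}$$
The diagonal entry of $\widetilde M$ at each copy of $p$ is exactly $D_{pp}$.

An orthogonal change of basis within the groups of copies commutes with $\operatorname{diag}\widetilde M$ and fixes the reference vectors. It therefore conjugates the maps of the reference columns. A suitable such change turns $(\widetilde M,\operatorname{diag}\widetilde M)$ into $(M,D)$ with additional decoupled indices $(\nu_p,D_{pp})$.

Take $R=3$, so that $D_{pp}\le\nu_p<\frac32D_{pp}$. The new eigenvalues exceed $m+1$. The new multipliers (2.2) lie in $(-1,1)$, because $D_{pp}-d_j>\frac34D_{pp}$. Thus the reference columns of $\widetilde M$, which has size $3m+7k$, make the same selections with the standard partition.

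For larger $n$, append decoupled diagonal entries greater than $4d_k$. Finally, perturb the diagonal slightly so that its entries are distinct, and sort it. The references become the first $k$ indices. This proves (a) and (b).

For (c), take $\eta_0<\eta$ and apply (4.3) once more, to the matrix just obtained, with $R$ large. Now $\nu_p=D_{pp}$, so the selections are again preserved, and entries between copies of the same index vanish. Every other off-diagonal entry involving a copy is divided by $\sqrt R$ or $R$, while its diagonal gap is unchanged. Entries between references are smaller than $\eta_0$, and their gaps exceed one. Padding and separating the diagonal as before completes the proof. ∎

### 4.2. Reaching the attractor

In a self-adjoint matrix, the row that stabilizes the target also determines the first step of the iteration. We gain independent control of the orbit through two extra coordinates. The trigger $s$ grows geometrically for a long time and is then annihilated in one step. The delay $y$, which holds the previous value of $s$, then releases a single pulse that moves the orbit to the target.

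*Proof of Lemma 4.2.*

*Step 1: a triangular model.* Let $\epsilon>0$, $\kappa\in\mathbb F$ and $q\in\mathbb F^r$ be parameters. For $x=(\xi,y,s)\in\mathbb F^{r+2}$, define the linear forms
$$u=\kappa\gamma(\rho y-s),\qquad \ell=u+\epsilon s-b^T\xi.$$
Define a block upper triangular matrix $M^\circ$, with diagonal blocks $d,C,A,\alpha$, by
$$M^\circ(z_0,\xi,y,s)=\big(dz_0-\ell,\ \ C\xi-u\,\Gamma q,\ \ Ay-(A-d)s,\ \ \alpha s\big).$$
With the given $D$, its map (2.1) is
$$\xi'=(L_0-\ell\,\Gamma^{-1})\xi+uq,\qquad y'=s-\frac{\ell y}{A-d},\qquad s'=\Big(\rho-\frac\ell\gamma\Big)s.\tag{4.4}$$
We also allow $A=\infty$ in (4.4), meaning $y'=s$.

On the invariant subspace $y=s=0$, this map is $h$. At the fixed point $x_*=(\xi_*,0,0)$, the Jacobian is block triangular. Its multipliers are those of $h$, together with $(\lambda-d)/(A-d)$ and $1-(\alpha-\lambda)/\gamma$. So $x_*$ is attracting for all large $A$, including $A=\infty$.

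Write (4.4) as $x'=Lx+Q(x)$, with $Q$ homogeneous quadratic. The matrix $L$ does not depend on $A$ and is block triangular, with diagonal blocks $L_0,0,\rho$. Its simple dominant eigenvalue $\rho$ has the eigenvector
$$\phi=(0,\rho^{-1},1),\qquad\text{with}\quad u(\phi)=0,\quad \ell(\phi)=\epsilon.$$
Fix $\theta$ with $\rho^{1/2}<\theta<\rho^{3/5}$. Lemma A.1 provides an orbit $(x_t)_{t\in\mathbb Z}$ of (4.4) with
$$x_t=\rho^t\phi+o(\rho^t)\qquad(t\to-\infty),$$
whose points depend continuously on the parameters. We call it the *escaping orbit*.

*Step 2: tuning.* By Lemma A.2, we can fix $\epsilon,\kappa,q$ so that the escaping orbit converges to $x_*$ when $A=\infty$. By continuity and persistence, the same holds for every sufficiently large finite $A$. Fix such an $A$.

*Step 3: restoring self-adjointness.* Let $W=1\oplus\delta^{3/2}I_r\oplus\delta^2\oplus\delta^{5/2}$ with $\delta>0$. Let $M_\delta$ be the self-adjoint matrix whose blocks on and above the diagonal are those of $W^{-1}M^\circ W$. As $\delta\to0$,
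$$M_\delta\to d\oplus C\oplus A\oplus\alpha,\qquad WM_\delta W^{-1}=M^\circ+O(\delta).$$
By scaling, it suffices to follow the orbit of $0$ under the map (2.1) of $WM_\delta W^{-1}$. This map has the form
$$x\mapsto c_\delta+L_\delta x+Q(x),\qquad L_\delta=L+O(\delta).$$
Write $\ell(x)=\chi^*x$ and put $H=\delta^{-3}\Gamma\oplus\delta^{-4}(A-d)\oplus\delta^{-5}\gamma$. Self-adjointness of $M_\delta$ implies that $HL_\delta$ is self-adjoint and that
$$c_\delta=H^{-1}\chi=O(\delta^3).$$

Let $\rho_\delta=\rho+O(\delta)$ and $\phi_\delta=\phi+O(\delta)$ be the dominant eigenpair of $L_\delta$. Since $\phi_\delta^*H\phi_\delta=\delta^{-5}(\gamma+O(\delta))\ne0$, the eigenvalue $\rho_\delta$ is real and $\phi_\delta^*H$ is a left eigenvector. The coefficient of $\phi_\delta$ in $c_\delta$ is therefore
$$\frac{\phi_\delta^*\chi}{\phi_\delta^*H\phi_\delta}=\delta^5\Big(\frac\epsilon\gamma+O(\delta)\Big).$$
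On the complementary invariant subspace, $L_\delta^j=O(\rho^{j/2})$ uniformly for small $\delta$, by (4.1).

For a large integer $T$, define $\delta$ by $\delta^5=\gamma(\rho-1)\rho^{-T}/\epsilon$. This is where the positivity of $\epsilon$ is needed. Let $\hat x_t=0$ for $t\le-T$, and $\hat x_{t+1}=c_\delta+L_\delta\hat x_t$ for $t\ge-T$. Summing the geometric series gives
$$\hat x_t=\rho^t\big(\phi+O(T\delta)\big)+O\big(\rho^{-3T/5}\rho^{(T+t)/2}\big),\qquad -T\le t\le0.$$
After multiplication by $\theta^{-t}$, the last term is $O\big((\theta\rho^{-3/5})^T\big)$. Since also $\theta<\rho$, we obtain
$$\sup_{t\le0}\theta^{-t}|\hat x_t-\rho^t\phi|\to0\qquad(T\to\infty).$$
By Lemma A.1, the $T$-th iterate of $0$ tends to the point $x_0$ of the escaping orbit. That point lies in the basin of $x_*$. By persistence, for large $T$ the orbit of $0$ converges to an attracting fixed point close to $x_*$. ∎

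### 4.3. An explicit $4\times4$ example

The phenomenon also occurs in small matrices with entries of moderate size. Let
$$w=(1,\ 1.8,\ 2.2,\ 8)^T.$$
We first run column 1 for the matrix $ww^T$ with the standard partition. The gaps are $(\gamma_2,\gamma_3,\gamma_4)=(2.24,\,3.84,\,63)$. Put $\langle x,x'\rangle=\sum_{j\ge2}x_jx'_j/\gamma_j$. In terms of $v=w-z$, $e=w^Tz$ and $S=\langle w,v\rangle$, the iteration reads
$$v_j'=(1+e/\gamma_j)\,v_j,\qquad e'=(1-S)\,e.$$
To five decimals, the first values of $e$ are $1$, $-2.72272$, $10.10892$, $0.01242$. After these three steps,
$$v=(0,\ -3.09312,\ 2.93074,\ 9.02344).$$

As long as the values of $e$ from this step on are positive with sum below $0.05$, each $v_j$ changes by a factor in $[1,\exp(0.05/\gamma_j)]$. This gives
$$v_2\in[-3.164,-3.093],\quad v_3\in[2.930,2.970],\quad v_4\in[9.023,9.031],\quad S\in(0.28,0.37).\tag{4.5}$$
In turn, (4.5) keeps $e$ positive and bounds the sum by $0.0125/0.28<0.05$. By induction, the orbit converges to a point satisfying (4.5) and $e=0$. From now on, $z$, $v$ and $S$ denote the limiting values.

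**Proposition 4.3.** *Let $\psi_1=(0,0,-z_4,z_3)^T$ and $\psi_2=(0,-z_4,0,z_2)^T$. For all sufficiently small $\varepsilon>0$, the matrix*
$$M_\varepsilon=ww^T-\varepsilon\,(20\,\psi_1\psi_1^T+\psi_2\psi_2^T)$$
*has increasing diagonal, and with the standard partition its first column selects $\lambda_3$.*

*Proof.* The vectors $w,\psi_1,\psi_2$ form a basis of $z^\perp$. Hence $M_\varepsilon z=0$ and $\lambda_1\le\lambda_2<\lambda_3=0<\lambda_4$.

Write a displacement from $z$ within $U_1$ as $e\,(g_1\circ v)/S+\zeta$, where $w^T\zeta=0$ and $g_1$ is taken at $\varepsilon=0$. At $\varepsilon=0$, the matrix $I-J$ equals $S\oplus0$ in the coordinates $(e,\zeta)$. For small $\varepsilon$, its $\zeta$-block is $\varepsilon B+O(\varepsilon^2)$, where $B$ is a real $2\times2$ matrix with
$$\operatorname{tr}B=20\,\Phi(\psi_1)+\Phi(\psi_2),\qquad \Phi(\psi)=\frac{\langle\psi,v\rangle\langle w,\psi\rangle}{S}-\langle\psi,\psi\rangle.$$
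The variation of the gaps does not contribute to $B$, since it multiplies $w^T\zeta=0$.

By (4.5), the product $\langle\psi,v\rangle\langle w,\psi\rangle$ exceeds $0.32$ for $\psi_1$ and $-1.2$ for $\psi_2$. Also $\langle\psi_1,\psi_1\rangle<0.29$ and $\langle\psi_2,\psi_2\rangle<0.9$. Thus $\operatorname{tr}B>5.2/0.37-6.7>0$. The product $\lambda_1\lambda_2\lambda_4$ is $20\varepsilon^2$ times the Gram determinant of $w,\psi_1,\psi_2$, so (3.1) gives $\det B>0$. Both eigenvalues of $B$ therefore have positive real part. In a suitable norm, $\|I-\varepsilon B\|\le1-2c\varepsilon$ for some $c>0$.

At $\varepsilon=0$, every point with $e=0$ is fixed. Consequently, on a ball of small radius $R$ about $z$ and for small $\varepsilon$,
$$|e'|\le\tfrac34|e|+K\varepsilon|\zeta|,\qquad|\zeta'|\le(1-c\varepsilon)|\zeta|+K(R+\varepsilon)|e|,$$
with $K$ independent of $R$ and $\varepsilon$. The norm $|e|+(2K/c)|\zeta|$ thus contracts on a neighborhood of $z$ that does not depend on $\varepsilon$. The orbit of $e_1$ enters this neighborhood for $\varepsilon=0$, and hence for all small $\varepsilon$. ∎

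## 5. Correction

Damping does not remove the wrong attractors, since it replaces each multiplier by a convex combination of that multiplier and $1$. One can instead remove the feedback term from (3.1), by using an eigenvalue estimate that is stationary at eigenvectors:
$$\tilde f_i(z)=z-g_i\circ\Big(Mz-\frac{z^*Mz}{z^*z}\,z\Big),\qquad z\in U_i.$$
This costs two additional inner products per step, and the columns remain independent. The proof below is a standard inertia argument, in the tradition of [9]. Kairon and Clark [10] use a related count for a ground-state iteration.

**Theorem 5.1.** *Let $M$ be Hermitian and let the entries of $D$ be strictly increasing. The fixed points of $\tilde f_i$ are the eigenvectors in $U_i$. An attracting fixed point necessarily has eigenvalue $\lambda_i$, and this eigenvalue is then simple.*

*Proof.* At a fixed point, the residual in parentheses is a multiple of $e_i$. It is also orthogonal to $z$, and $z_i=1$, so it vanishes. The converse is clear.

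At an eigenvector with eigenvalue $\lambda$, the Rayleigh quotient has zero derivative, so $J=I-\Gamma^{-1}(C-\lambda)$. If the point is attracting, the Hermitian matrices
$$C-\lambda+t\Gamma=\Gamma\big((1+t)I-J\big)$$
are invertible for all $t\ge0$. Hence $C-\lambda$ is invertible and has the inertia of $\Gamma$, with exactly $i-1$ negative eigenvalues. The basis $z$, $e_p$ ($p\ne i$) shows that $M-\lambda$ is congruent to $0\oplus(C-\lambda)$. ∎

## 6. Discussion

Convergence of IPT to an attracting fixed point certifies a simple eigenpair. For real symmetric matrices it also certifies the parity of the eigenvalue's position. Theorem 4.1 shows that, without further assumptions, it implies nothing more about that position. This remains so when several columns converge together, and when each off-diagonal entry is small compared with its gap. The modified map of Section 5 certifies the position exactly, for interior eigenvalues as well as extremal ones.

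The classification allows $n$ to be larger than $k$ and makes no claim about the remaining columns. Which patterns occur when all $n$ columns converge from $I$ remains open, since Theorem 3.4 concerns attractors reached from other starting points. The matrices in the proof of Theorem 4.1 are badly scaled, and their orbits begin with a long, nearly stationary phase that a finite stopping tolerance could cut short. We have no estimate of how often wrong limits occur in applications. Finally, Anderson acceleration and cyclic extrapolation change the dynamics, and their limits require a separate study.

## Appendix A. Additional lemmas for Section 4

The first lemma is a version of the Lyapunov–Perron construction. For $\theta>1$, let $X$ be the Banach space of vector sequences $(x_t)_{t\le0}$ with norm $\sup_t\theta^{-t}|x_t|$.

**Lemma A.1.** *Let $L$ have spectral radius less than $\theta^2$, let $Q$ be a homogeneous quadratic map, and let $\hat x\in X$. The equation*
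$$x_t=\hat x_t+\sum_{j<t}L^{t-1-j}Q(x_j)$$
*has a unique solution in $X$, and $x_0$ depends continuously on $(\hat x,L,Q)$. Moreover:*

*(i) If $\hat x_t=\rho^t\phi$, where $L\phi=\rho\phi$ and $\theta<\rho<\theta^2$, the solution is an orbit of $L+Q$ with $x_t=\rho^t\phi+o(\rho^t)$ as $t\to-\infty$.*

*(ii) If $\hat x_t=0$ for $t\le-T$ and $\hat x_{t+1}=c+L\hat x_t$ for $t\ge-T$, then $x_0$ is the $T$-th iterate of $0$ under $c+L+Q$.*

*Proof.* Locally uniformly in $L$, we have $\|L^j\|\le K\beta^j$ for some $\beta<\theta^2$. On sequences restricted to $t\le t_0$, the sum is therefore a quadratic operator of norm $O(\theta^{t_0})$, continuous in $L$ and $Q$. On any given ball of radius greater than $\|\hat x\|$, the right-hand side is a contraction once $t_0$ is sufficiently negative. This gives existence, uniqueness and continuity for $t\le t_0$. The equation then determines the finitely many remaining terms recursively.

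Statements (i) and (ii) follow by variation of constants. In (i), the sum is $O(\theta^{2t})=o(\rho^t)$. ∎

**Lemma A.2.** *Under the hypotheses of Lemma 4.2, there are $\epsilon>0$, $\kappa\in\mathbb F$ and $q\in\mathbb F^r$ for which the escaping orbit of (4.4) with $A=\infty$ converges to $x_*$.*

*Proof.* Since $y_{t+1}=s_t$, the orbit satisfies
$$u_{t+1}=\kappa\,\ell_ts_t,\qquad \ell_{t+1}=\kappa\,\ell_ts_t+\epsilon s_{t+1}-b^T\xi_{t+1}.\tag{A.1}$$
We compare $\ell_t$ with $\epsilon\pi_t$, where
$$\pi_t=\sum_{j\ge0}\rho^{t-j}\prod_{p=t-j}^{t-1}\rho^{p}.$$
This series converges, and
$$\pi_{t+1}=\rho^t\pi_t+\rho^{t+1},\qquad \pi_{t+1}\ge\rho\,\pi_t,\qquad\pi_t\ge\rho^t,\qquad \lim_{t\to-\infty}\pi_t/\rho^t=1.$$
Hence the numbers $\beta_t=\rho^t\pi_t/\pi_{t+1}\in(0,1)$ satisfy $\beta_t\le\rho^{t-1}$ and $1-\beta_t\le\rho^{1-t}$.

For a large integer $N$, and $\tau\in\mathbb F$ with $|\tau|\le1$, set
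$$\epsilon=\frac{\gamma\rho}{\pi_N},\qquad\kappa=e^{\tau/N},\qquad q=\frac{(I-\gamma\rho\,\Gamma^{-1})^{-1}\xi_*}{\gamma\rho^{N+1}}.$$
The inverse exists by (4.1). Note that $q=O(\rho^{-N})$ and $\epsilon\pi_{N-1}=O(\rho^{-N})$. All implied constants are independent of $N$, $\tau$ and $t$.

*Estimates up to time $N$.* Put $v_t=\ell_t/(\epsilon\pi_t)$. Since $\ell(\phi)=\epsilon$, we have $v_t\to1$ as $t\to-\infty$.

Suppose that $t\le N-1$ and $|v_j|\le3$ for all $j\le t$. Then $\sum_{j\le t}|\ell_j|=O(\rho^{-N})$. For $j\le t+1$, it follows that
$$s_j=\rho^j\prod_{p<j}\Big(1-\frac{\ell_p}{\gamma\rho}\Big)=\rho^j\big(1+O(\rho^{-N})\big),\qquad u_j=O(\epsilon\pi_j).$$
For large $N$, we also have $\|L_0-\ell_j\Gamma^{-1}\|\le\rho^{1/2}$ for $j\le t$. Since $\xi_j=o(\rho^j)$ as $j\to-\infty$, this gives
$$|\xi_{t+1}|\le|q|\sum_{j\le t}\rho^{(t-j)/2}|u_j|=O(\rho^{-N}\epsilon\pi_t).\tag{A.2}$$
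Dividing the second equation of (A.1) by $\epsilon\pi_{t+1}$, we obtain
$$v_{t+1}=\beta_t\kappa v_t+(1-\beta_t)+O(\rho^{-N}).$$

For $t<0$, this implies $|v_{t+1}-1|\le\rho^{-2}|v_t-1|+O(1/N)$, and so $v_{t+1}=1+O(1/N)$. For $t\ge0$, it implies
$$|v_{t+1}-\kappa^{t+1}|\le e^{1/N}|v_t-\kappa^t|+O\big((t+1)\rho^{-t}/N\big)+O(\rho^{-N}),$$
and so $v_{t+1}=\kappa^{t+1}+O(1/N)$. Because $e<3$, in both cases $|v_{t+1}|\le3$ when $N$ is large. By induction, the estimates hold for all $t\le N-1$.

*Annihilating the trigger.* We have shown that $v_N=e^\tau+O(1/N)$, uniformly for $|\tau|\le1$. Moreover, $v_N$ is continuous in $\tau$. Hence $v_N=1$ for some $\tau$. Over $\mathbb R$ this is the intermediate value theorem. Over $\mathbb C$ it holds because $v_N-1$ has winding number one on the unit circle.

For this $\tau$ we have $\ell_N=\gamma\rho$. Therefore $s_{N+1}=0$, and $y_{N+2}=s_{N+2}=0$.

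*The pulse.* By (A.2), $\xi_N=O(\rho^{-2N})$. Also $\epsilon s_N=O(\rho^{-N})$. As $N\to\infty$, we thus have $u_N=\gamma\rho+o(1)$, and
$$\xi_{N+1}=\gamma\rho\,q+o(\rho^{-N}),\qquad u_{N+1}=\gamma\rho^{N+1}(1+o(1)),\qquad\ell_{N+1}=u_{N+1}+o(1).$$
One more step gives
$$\xi_{N+2}=u_{N+1}\big(q-\Gamma^{-1}\xi_{N+1}\big)+o(1)=\gamma\rho^{N+1}(I-\gamma\rho\,\Gamma^{-1})q+o(1)=\xi_*+o(1).$$
From time $N+2$ on, the orbit lies in the subspace $y=s=0$. There the map is $h$, which does not depend on $N$. For large $N$, the point $\xi_{N+2}$ lies in the basin of $\xi_*$ under $h$, so the orbit converges to $x_*$. ∎
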